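# The Number of Labels Needed to Estimate the Minimal Sets of the Risk in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learning algorithms based on localized Rademacher complexities recover, up to a constant factor in $\delta$, the set of all classifiers with excess risk at most $\delta$. We determine how many labels this takes for every class, design distribution and regression function, in a local minimax sense and up to logarithms of $1/\delta$. The answer is the area under an explicit entropy curve, and one algorithm attains it for all regression functions. No noise condition is imposed, and no factor depending on the size of the class is lost. Estimating the set costs at most about the square of the cost of finding one good classifier, and the square is attained.

**Keywords:** active learning, excess risk, minimal sets, metric entropy, local minimax bounds, disagreement sets

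## 1. Introduction

Let $(X,Y)$ take values in $S\times\{-1,1\}$, where $S$ is a measurable space. Write $\Pi$ for the law of $X$ and $\eta(x):=\mathbb E(Y|X=x)$ for the **regression function**, which may be any measurable function with values in $[-1,1]$. Fix a class $\mathcal G$ of classifiers $g:S\mapsto\{-1,1\}$ that is compact in $L_1(\Pi)$. The generalization error of $g$ exceeds that of $g'$ by
$$\Delta_\eta(g,g'):=\frac12\int\eta\,(g'-g)\,d\Pi .$$
The **excess risk** and the **$\delta$-minimal set** are
$$\mathcal E_\eta(g):=\max_{g'\in\mathcal G}\Delta_\eta(g,g'),\qquad \mathcal G_\eta(\delta):=\{g\in\mathcal G:\mathcal E_\eta(g)\le\delta\}.$$

An **active algorithm** draws each design point from a distribution of its choice, depending on the past, and receives a label with mean $\eta$ at that point. Its **budget** is the maximal number of labels it requests. Unlabeled points are free, so we treat $\Pi$ as known. For VC-classes, this assumption is removed at the end of Section 3.

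Put $\delta_k:=2^{-k}$, and let $\delta=2^{-L}$ with $L\ge2$. Koltchinskii (2010) constructed algorithms that, for every $\eta$ and with high probability, output classes $\hat{\mathcal G}_k$ such that
$$\mathcal G_\eta(\delta_k)\subset\hat{\mathcal G}_k\subset\mathcal G_\eta(8\delta_k)\quad\text{for all }\delta_k\ge\delta. \tag{1}$$
They use roughly $\sum_k\bar n(\delta_k)\pi(\delta_k)$ labels. Here $\bar n(\delta_k)$ is a passive sample size defined by a localized Rademacher complexity, and $\pi(\delta_k)$ is the measure of the set on which the classifiers in $\mathcal G_\eta(8\delta_k)$ disagree.

In that paper, (1) is a means of finding one good classifier. The author observes that estimating whole sets may seem excessive, although general adaptive methods appear to need it. But (1) is also a natural goal. It gives the excess risk of every classifier up to a constant factor, down to level $\delta$, and so permits a later choice among the good classifiers by any other criterion. We ask: **how many labels do the inclusions (1) cost for a given class and distribution, and how does this compare with the cost of one good classifier?**

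To state the answer, let $d_A(g,g'):=\Pi(A\cap\{g\ne g'\})$. For $\mathcal H\subset\mathcal G$, let $M(\mathcal H,A,r)$ be the largest size of an $r$-separated subset of $\mathcal H$, that is, one whose pairwise $d_A$-distances exceed $r$. Define
$$n(\mathcal H,A,\sigma):=\sigma^{-2}\sup_{r\ge\sigma}r\log M(\mathcal H,A,r).$$
This is an entropy counterpart of $\bar n$ for the part of the problem located in $A$. Now delete the most difficult region of measure $b$, and integrate over $b$:
$$n_b(\mathcal H,\sigma):=\inf_{\Pi(B)\le b}n(\mathcal H,S\setminus B,\sigma),\qquad \Lambda(\mathcal H,\sigma):=\int_0^1n_b(\mathcal H,\sigma)\,db .$$
We show that the cost of (1) is
$$\Lambda_\eta(\delta,\varepsilon):=\sum_{k=1}^L\Lambda\bigl(\mathcal G_\eta(8\delta_k),\varepsilon\delta_k\bigr),$$
up to powers of $L$, with $\varepsilon$ constant in the lower bound and of order $1/L$ in the upper bound (Theorem 6). The lower bound holds even for algorithms that are told every excess risk in advance up to a large constant factor. Moreover, one algorithm with no such information matches them up to powers of $L$ in the number of labels and a constant factor in $\delta$.

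For $\mathcal H=\mathcal G_\eta(8\delta_k)$, the curve $b\mapsto n_b$ starts at a passive sample size and vanishes beyond $\pi(\delta_k)$. Thus the product $\bar n\pi$ corresponds to a rectangle containing the curve, while the true cost is the area under it. The two differ by a power of $\delta$ already for smooth decision boundaries (Corollary 8).

Earlier bounds mostly concern a single classifier. Disagreement-based methods were analyzed by Balcan, Beygelzimer and Langford (2009) and Hanneke (2011). Raginsky and Rakhlin (2011), Hanneke and Yang (2015) and Hanneke (2025) studied worst cases over design distributions. Two distribution dependent upper bounds are closest to ours. Zhang and Chaudhuri (2014) replaced the disagreement set by a smaller region outside which the surviving classifiers nearly agree; its measure is akin to the point where our curve vanishes. Katz-Samuels, Zhang, Jain and Jamieson (2021) estimated risk differences with a design that minimizes a Gaussian width. Neither paper has a matching lower bound for each class. Price and Zhou (2023), for excess risk above a constant multiple of the noise level, compete with the best algorithm for a given $\Pi$ within a factor equal to the entropy of the class. A similar factor appears in the combinatorial bandit bounds of Chen, Gupta, Li, Qiao and Wang (2017). The entropy can be a power of $1/\delta$, and our bounds do not lose it.

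Minimal sets are also called Rashomon sets, and Nguyen, Hoffman and McCormick (2025) use them to select queries. Exact recovery of all nearly optimal arms of a finite bandit was studied by Mason, Jain, Tripathy and Nowak (2020) and, for linear bandits, by Li, Ma, Hua and Zhu (2025). In that setting the logarithm of the number of arms is a minor factor, whereas for a class of classifiers it is again the entropy.

Section 2 shows that $\Lambda$ is the cost of estimating all risk differences in a class. Section 3 reduces that problem and (1) to each other. Section 4 contains the comparison with learning one classifier and the example of smooth boundaries. The letters $C,c$ denote positive numerical constants that may change from line to line. We do not discuss measurability, which causes no difficulty for finite $\mathcal G$; no constant depends on the cardinality of $\mathcal G$.

## 2. Estimation of Risk Differences: Bounds on the Number of Labels

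Let $U(\mathcal H,\sigma)$ be the smallest budget of an algorithm whose output $\hat\Delta$ satisfies, for every $\eta$ and with probability at least $9/10$,
$$\sup_{g,g'\in\mathcal H}|\hat\Delta(g,g')-\Delta_\eta(g,g')|\le\sigma .$$
Both $U$ and $\Lambda$ are nondecreasing in $\mathcal H$ and nonincreasing in $\sigma$.

We need two standard facts. Let $\mathbb P_\eta$ be the law of the transcript of an algorithm that requests labels at $X_1,\dots,X_N$. The chain rule and the bound of the Kullback–Leibler divergence by the $\chi^2$-divergence give
$$\mathrm{KL}(\mathbb P_\eta\|\mathbb P_\zeta)\le\frac43\,\mathbb E_\eta\sum_{j=1}^N(\eta-\zeta)^2(X_j)\quad\text{if }|\zeta|\le\frac12. \tag{2}$$
Next, let $G$ be uniform on a finite set $\mathcal F$ with $|\mathcal F|\ge2$. If $G$ can be recovered from $T$ with probability at least $4/5$, then Fano's inequality bounds the mutual information from below:
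$$\mathcal I(G;T)\ge0.8\log|\mathcal F|-0.722\log2\ge\tfrac1{13}\log|\mathcal F|. \tag{3}$$

The first step is to express the area $\Lambda$ through local packings that, on average, overlap little.

**Lemma 1** *Suppose $\Lambda(\mathcal H,\sigma)>0$. There exist sets $A_i\subset S$, radii $r_i\ge\sigma$, classifiers $h_i\in\mathcal H$ and finite classes $\mathcal F_i\subset\mathcal H$ with $|\mathcal F_i|\ge2$, $i=1,\dots,m$, such that, with*
$$D_i(g):=A_i\cap\{g\ne h_i\},\qquad p_i:=|\mathcal F_i|^{-1}\sum_{g\in\mathcal F_i}I_{D_i(g)},$$

*(a) $\mathcal F_i$ is $r_i$-separated for $d_{A_i}$, and $\Pi(D_i(g))\le4r_i$ for all $g\in\mathcal F_i$;*

*(b) $\sum_ip_i(x)\le2$ for all $x\in S$;*

*(c) $\Lambda(\mathcal H,\sigma)\le16\sigma^{-2}\sum_ir_i^2\log|\mathcal F_i|$.*

**Proof** Write $n_b:=n_b(\mathcal H,\sigma)$. Having completed $i-1$ steps, put $b_{i-1}:=4\sum_{j<i}r_j$. Stop if $n_{b_{i-1}}=0$. Since $r_j\ge\sigma$ and $n_1=0$, this will happen after finitely many steps. Otherwise let $A_i:=\{\sum_{j<i}p_j<1\}$. By (a) and Markov's inequality, $\Pi(S\setminus A_i)\le b_{i-1}$. Hence
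$$W:=\sigma^2n(\mathcal H,A_i,\sigma)\ge\sigma^2n_{b_{i-1}}>0.$$

Choose $r_i\ge\sigma$ and a class that is $r_i$-separated for $d_{A_i}$ and has at least $e^{W/(2r_i)}$ elements. A maximal $4r_i$-separated subset of $\mathcal H$ has at most $e^{W/(4r_i)}$ elements, and the balls of radius $4r_i$ around them cover $\mathcal H$. One of these balls therefore contains at least $e^{W/(4r_i)}>1$ elements of the chosen class. Let $h_i$ be its center and $\mathcal F_i$ the set of these elements. This gives (a).

Property (b) holds because $p_i\le1$ and $p_i$ vanishes wherever $\sum_{j<i}p_j\ge1$. Finally, $n_b$ is nonincreasing in $b$, so $\Lambda\le\sum_i4r_in_{b_{i-1}}$. Since $\sigma^2n_{b_{i-1}}\le4r_i\log|\mathcal F_i|$, (c) follows. ■

One packing alone gives a weak lower bound, since an algorithm can locate the signal and concentrate its requests there. We plant a signal from every packing at once. Their plain sum would be too informative at points where many signals overlap, so at each point we keep only a bounded number of the strongest ones.

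**Theorem 2** *For all $\mathcal H\subset\mathcal G$ and $\sigma>0$,*
$$U(\mathcal H,2^{-12}\sigma)\ge\Lambda(\mathcal H,\sigma).$$

**Proof** Assume $\Lambda>0$, and renumber the objects of Lemma 1 so that $r_1\le\dots\le r_m$. Put
$$Q:=320,\qquad\lambda_i:=\frac{\sigma}{2Qr_i},\qquad t_{i,g}:=\frac{g-h_i}{2}I_{A_i},$$
so that $|t_{i,g}|=I_{D_i(g)}$. Let $G_i$ be independent and uniform on $\mathcal F_i$. Define $\eta(x)$ as the sum of the first $Q$ nonzero terms of the sequence $\lambda_it_{i,G_i}(x)$, or of all of them if there are fewer. Define $\eta^i$ in the same way after deleting the $i$-th term. These functions are bounded by $1/2$, and $\eta^i$ depends only on $G_{-i}:=(G_j)_{j\ne i}$. Let $W_i$ be the set of points that belong to at least $Q$ of the sets $D_j(G_j)$, $j\ne i$.

If the $i$-th term is not retained at $x$, then $\eta(x)=\eta^i(x)$; for a nonzero term this happens only on $W_i$. If it is retained, then $\eta(x)-\eta^i(x)=\lambda_it_{i,G_i}(x)-z$, where $z$ is the $(Q+1)$-th nonzero term, or zero if there is none. By the ordering, $|z|\le\lambda_i$, and $z=0$ outside $W_i$. Therefore, everywhere on $S$,
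$$\sum_i\lambda_i^{-2}(\eta-\eta^i)^2\le4Q, \tag{4}$$
$$|\eta-\eta^i-\lambda_it_{i,G_i}|\le\lambda_iI_{D_i(G_i)\cap W_i}. \tag{5}$$

Consider an algorithm with budget $N$ and accuracy $2^{-12}\sigma$, and let $T$ be its transcript. We claim that $G_i$ can be recovered from $(T,G_{-i})$ with probability at least $4/5$.

Given $G_{-i}$, call $g\in\mathcal F_i$ *visible* if $\Pi(D_i(g)\cap W_i)\le r_i/4$. By (b), $\mathbb P\{x\in W_i\}\le2/Q$ for each $x$. Since $W_i$ is independent of $G_i$, we get $\mathbb E\,\Pi(D_i(G_i)\cap W_i)\le8r_i/Q$. So $G_i$ is visible with probability at least $1-32/Q=9/10$.

Let $\eta_g$ be the function $\eta$ obtained when $G_i=g$. For distinct visible $g,g'$, (5) and (a) give
$$\Delta_{\eta_g}(g',g)-\Delta_{\eta_{g'}}(g',g)\ge\lambda_id_{A_i}(g,g')-\frac{\lambda_ir_i}2>\frac{\sigma}{4Q}>2\cdot2^{-12}\sigma .$$
Thus at most one visible $g$ has $\Delta_{\eta_g}$ uniformly within $2^{-12}\sigma$ of $\hat\Delta$. With probability at least $4/5$, $G_i$ is such a classifier. This proves the claim.

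Since $\mathbb P_{\eta^i}$ does not depend on $G_i$, (3) and (2) imply
$$\tfrac1{13}\log|\mathcal F_i|\le\mathcal I(G_i;T|G_{-i})\le\mathbb E\,\mathrm{KL}(\mathbb P_\eta\|\mathbb P_{\eta^i})\le\frac43\,\mathbb E\sum_{j=1}^N(\eta-\eta^i)^2(X_j).$$
The last expectation is taken under the same law for every $i$. Divide by $\lambda_i^2$, sum over $i$, and use (c) and (4):
$$\frac{4Q^2}{13}\cdot\frac{\Lambda}{16}\le\frac{16}3QN.$$
Hence $N\ge\frac{3Q}{832}\Lambda\ge\Lambda$. ■

**Theorem 3** *For all $\mathcal H\subset\mathcal G$, $\sigma\in(0,1]$ and $\ell\ge\log_2(2/\sigma)$,*
$$U(\mathcal H,\sigma)\le C\ell^2\Lambda(\mathcal H,c\sigma/\ell).$$
*The bound is attained by sampling from conditional distributions $\Pi(\cdot|A_j)$, with the sets $A_j$ and the sample sizes fixed before any label is seen.*

**Proof** Let $s:=c\sigma/\ell$ and $J:=\lceil\log_2(1/s)\rceil\le2\ell+\log_2(1/c)$. Write $n(A):=n(\mathcal H,A,s)$ and $n_b:=n_b(\mathcal H,s)$. If $n(A)>0$, then $n(A)\ge s^{-1}\log2$ and $\Pi(A)>s$. In particular, the infimum defining $n_b$ is attained when it is zero. So for $j=1,\dots,J$ we can choose $B_j$ with
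$$\Pi(B_j)\le2^{-j},\qquad n(S\setminus B_j)\le2n_{2^{-j}}.$$
Put $B_0:=S$ and $A_j:=(B_0\cap\dots\cap B_{j-1})\setminus B_j$. These sets are disjoint and cover $S$ up to measure $s$. Also, $\Pi(A_j)\le2^{1-j}$ and $n(A_j)\le2n_{2^{-j}}$. Request $m_j:=\lceil J^2n(A_j)\Pi(A_j)\rceil$ labeled points from $\Pi(\cdot|A_j)$. Their total number is at most
$$3J^2\sum_jn(A_j)\Pi(A_j)\le12J^2\sum_{j=1}^J2^{-j}n_{2^{-j}}\le24J^2\Lambda(\mathcal H,s). \tag{6}$$

Fix $A=A_j$. We estimate $\frac12\int_A\eta(g'-g)\,d\Pi$, uniformly over $g,g'\in\mathcal H$, with expected error at most $Cs$. If $n(A)=0$, the $d_A$-diameter of $\mathcal H$ is at most $s$, and the estimate $0$ suffices. Otherwise put $q:=m_j/\Pi(A)\ge J^2n(A)$ and
$$Z(g):=\frac1{2q}\sum_{i=1}^{m_j}Y_ig(X_i),\qquad\text{so that}\qquad\mathbb EZ(g)=\frac12\int_A\eta g\,d\Pi .$$
Choose $\mathcal N_J\subset\dots\subset\mathcal N_0\subset\mathcal H$, where $\mathcal N_l$ is a maximal $2^ls$-separated set for $d_A$. Then $\mathcal N_J$ is a single point. Our estimate is $Z(g_0')-Z(g_0)$, where $g_0,g_0'\in\mathcal N_0$ are nearest to $g,g'$. Its bias is at most $2s$.

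Link each element of $\mathcal N_l$ to a nearest element of $\mathcal N_{l+1}$. The increment of $Z$ along a link is a sum of independent terms bounded by $1/q$, and its variance is at most $2^{l+1}s/q$. If $|\mathcal N_l|=1$, the link is trivial. Otherwise $H_l:=\log(2|\mathcal N_l|)\le2^{1-l}s\,n(A)$. By Bernstein's maximal inequality (van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10), the expected maximum of the absolute centered increments at level $l$ is at most
$$C\Bigl(\sqrt{2^{l+1}sH_l/q}+H_l/q\Bigr)\le Cs/J.$$
Summing over the $J$ levels gives the error $Cs$.

Adding the estimates over $j$, we get an expected uniform error of at most $CJs\le Cc(2+\log_2(1/c))\sigma$, where $C$ does not depend on $c$. For small $c$ this is at most $\sigma/10$, and Markov's inequality completes the proof. ■

## 3. Sequential Estimation of the Minimal Sets

We insert these estimators into the usual elimination scheme. Fix $\alpha\in(0,1)$. The **base estimator** for $(\mathcal H,\sigma)$ is either one with the optimal budget $U(\mathcal H,\sigma)$, or the explicit one of Theorem 3 with $\ell=2L$.

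**Algorithm 1**

> $\hat{\mathcal G}_0:=\mathcal G$;
>
> **for** $k=1,\dots,L$,
>
> $\quad\hat\Delta_k:=$ the pointwise median of $\lceil C\log(L/\alpha)\rceil$ independent runs of the base estimator for $(\hat{\mathcal G}_{k-1},\delta_k)$;
>
> $\quad\hat{\mathcal G}_k:=\bigl\{g\in\hat{\mathcal G}_{k-1}:\ \sup_{g'\in\hat{\mathcal G}_{k-1}}\hat\Delta_k(g,g')\le2\delta_k\bigr\}$;
>
> **end**

Let $\nu(\delta)$ be the number of labels it requests.

**Theorem 4** *For every $\eta$, with probability at least $1-\alpha$, the inclusions (1) hold and*
$$\nu(\delta)\le CL^2\log(L/\alpha)\,\Lambda_\eta(\delta,c/L).$$
*With the optimal base estimator, on the same event,*
$$\nu(\delta)\le C\log(L/\alpha)\sum_{k=1}^LU(\mathcal G_\eta(8\delta_k),\delta_k).$$

**Proof** The median is uniformly accurate whenever more than half of the runs are. By Hoeffding's inequality and the union bound, with probability at least $1-\alpha$ every $\hat\Delta_k$ has error at most $\delta_k$ on $\hat{\mathcal G}_{k-1}$. If $\hat{\mathcal G}_{k-1}$ contains a risk minimizer, the supremum in the algorithm is then within $\delta_k$ of $\mathcal E_\eta(g)$. By induction,
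$$\mathcal G_\eta(\delta_k)\subset\hat{\mathcal G}_k\subset\mathcal G_\eta(3\delta_k). \tag{7}$$
In particular, $\hat{\mathcal G}_{k-1}\subset\mathcal G_\eta(8\delta_k)$. The bounds follow from monotonicity and Theorem 3. ■

An algorithm designed for one $\eta$ needs no labels, so optimality has to refer to a neighborhood. Call a regression function $\zeta$ a **$K$-neighbor of $\eta$ at level $\delta$** if
$$\frac1K\le\frac{\mathcal E_\zeta(g)\vee\delta}{\mathcal E_\eta(g)\vee\delta}\le K\quad\text{for all }g\in\mathcal G.$$
Let $N(\eta,\delta,K)$ be the smallest budget of an algorithm that, for each such $\zeta$, produces the inclusions (1) for $\zeta$ with probability at least $9/10$. The algorithm may depend on $\eta$.

The regression functions in the proof of Theorem 2 need not be neighbors of $\eta$. Besides, (1) determines the excess risks only up to a factor of 16. The next statement overcomes both difficulties by applying the local algorithm repeatedly to rescaled residuals. Put $c_0:=2^{-30}$ and $C_0:=2^{41}$; these constants are not optimized.

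**Proposition 5** *Let $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ and $\ell:=\log_2(1/(\varepsilon\delta))$. For every $\eta$ and all $k\le L$,*
$$U\bigl(\mathcal G_\eta(8\delta_k),2^{-12}\varepsilon\delta_k\bigr)\le C\ell\log\ell\;N(\eta,c_0\varepsilon\delta,C_0/\varepsilon).$$

**Proof** Here $\eta$ is fixed and known, and the labels come from an arbitrary unknown regression function $\zeta$. Let $g_*\in\mathcal G$ minimize the risk for $\eta$, and write $F_u(g):=\Delta_u(g,g_*)$. This is linear in $u$, and $F_u=\mathcal E_u-\mathcal E_u(g_*)$. Put
$$w:=\mathcal E_\eta+\delta,\qquad\theta:=2^{-10},\qquad a:=2^{-19}\varepsilon,\qquad\delta':=\theta a\delta/2=c_0\varepsilon\delta .$$
Let $\mathcal B$ be an algorithm attaining $N(\eta,\delta',C_0/\varepsilon)$. We maintain a regression function $\hat\zeta$ and a number $\gamma$ such that
$$|F_{\zeta-\hat\zeta}|\le\gamma w\quad\text{on }\mathcal G. \tag{8}$$
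This holds for $\hat\zeta=0$ and $\gamma=1/\delta$. As long as $\gamma>4a$, the following step replaces $\gamma$ by $(1-2\theta)\gamma$.

Let $\lambda:=(1-\theta)a/\gamma<1/4$. For any regression function $\xi$, define
$$v_\pm(\xi):=a\eta\pm\lambda(\xi-\hat\zeta).$$
One label $Y$ at $x$ yields one label with mean $v_\pm(\zeta)(x)$: draw a random sign with conditional mean $a\eta(x)\pm\lambda(Y-\hat\zeta(x))\in[-1,1]$. Thus $\mathcal B$ can be run on both functions $v=v_\pm(\zeta)$. By (8),
$$\theta a\mathcal E_\eta-a\delta\le F_v\le2a\mathcal E_\eta+a\delta.$$
Consequently, $0\le\mathcal E_v(g_*)=-\min F_v\le a\delta=2^{11}\delta'$, and
$$\mathcal E_v\le\mathcal E_\eta+2^{12}\delta',\qquad\mathcal E_\eta\le2^{29}\varepsilon^{-1}(\mathcal E_v+2^{11}\delta').$$
So both functions are $(C_0/\varepsilon)$-neighbors of $\eta$ at level $\delta'$.

Run $\mathcal B$ on each of them $\lceil C\log\ell\rceil$ times, and decide membership in each output set by majority vote. Both resulting families of sets are correct with probability at least $1-c/\ell$, where $c$ can be made as small as we wish. Assume that they are. Choose any regression function $\tilde\zeta$ such that the two families are also correct for $v_+(\tilde\zeta)$ and $v_-(\tilde\zeta)$, respectively. One exists, since $\zeta$ qualifies. Set
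$$\hat\zeta^{\rm new}:=\tfrac{15}{16}\hat\zeta+\tfrac1{16}\tilde\zeta,$$
which is again a regression function.

Fix a sign, and write $v:=v_\pm(\zeta)$ and $\tilde v:=v_\pm(\tilde\zeta)$. The same sets satisfy (1), down to level $\delta'$, for $v$ and for $\tilde v$. Rounding $\mathcal E_v(g)\vee\delta'$ up to a power of 2 shows that $\mathcal E_{\tilde v}\le16(\mathcal E_v\vee\delta')$. Likewise, $\mathcal E_v\le16(\mathcal E_{\tilde v}\vee\delta')$. Hence
$$
\begin{aligned}
F_v-\tfrac1{16}F_{\tilde v}&=\bigl(\mathcal E_v-\tfrac1{16}\mathcal E_{\tilde v}\bigr)-\mathcal E_v(g_*)+\tfrac1{16}\mathcal E_{\tilde v}(g_*)\\
&\ge-2\delta'-(1-2^{-8})\mathcal E_v(g_*)\ \ge\ -(1-3\theta)a\delta .
\end{aligned}
$$
The left-hand side equals $\frac{15}{16}a\mathcal E_\eta\pm\lambda F_{\zeta-\hat\zeta^{\rm new}}$. Using both signs, we obtain
$$|F_{\zeta-\hat\zeta^{\rm new}}|\le\frac{(1-3\theta)a}{\lambda}\,w=\frac{1-3\theta}{1-\theta}\,\gamma w\le(1-2\theta)\gamma w .$$

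After at most $C\ell$ steps, $\gamma\le4a$. All the steps succeed with probability at least $9/10$. On $\mathcal G_\eta(8\delta_k)$ we have $w\le9\delta_k$. So, by (8), $\Delta_{\hat\zeta}$ estimates $\Delta_\zeta$ on this class with error at most $72a\delta_k\le2^{-12}\varepsilon\delta_k$. ■

We can now state the main result.

**Theorem 6** *Let $\varepsilon$ and $\ell$ be as in Proposition 5, and let $K\ge1$ be a power of 2. For all $\mathcal G$, $\Pi$ and $\eta$,*
$$N(\eta,c_0\varepsilon\delta,C_0/\varepsilon)\ge\frac{c\,\Lambda_\eta(\delta,\varepsilon)}{\ell^2\log\ell},\qquad N(\eta,\delta,K)\le CL^3\log L\;\Lambda_\eta\Bigl(\delta,\frac c{KL}\Bigr).$$
*Moreover, for every $\eta$, with probability at least $1-\alpha$,* **Algorithm 1** *with the optimal base estimator produces the inclusions (1) and satisfies*
$$\nu(\delta)\le CL^2\log L\,\log(L/\alpha)\;N(\eta,c_0\delta,C_0).$$

**Proof** For the first bound, combine Theorem 2 with Proposition 5 and sum over $k$.

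For the second, let $\zeta$ be a $K$-neighbor of $\eta$. Then $\mathcal G_\zeta(8\delta_k)\subset\mathcal G_\eta(8\delta_{k'})$, where $\delta_{k'}:=K\delta_k\wedge\frac12$. Hence $\Lambda_\zeta(\delta,c/L)\le L\Lambda_\eta(\delta,c/(KL))$. Apply Theorem 4 with $\alpha=1/10$, and stop the algorithm if it exceeds the stated budget.

The last bound follows from Theorem 4 and Proposition 5 with $\varepsilon=1$. ■

**Remark.** The neighbors of $\eta$ need not satisfy a low noise assumption, and their Bayes classifiers need not belong to $\mathcal G$. The lower bound is thus meant for methods that, like those of Koltchinskii (2010), guarantee (1) without such information. Some freedom of this kind is necessary. If it is known that a given $g_*\in\mathcal G$ is the Bayes classifier and that $|\eta|\ge1/8$, then the balls $\{g:d_S(g,g_*)\le8\delta_k\}$ satisfy (1) with no labels at all. We make no claim of computational efficiency.

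**Remark.** If $\mathcal G$ has VC-dimension $V$, then $\Pi$ need not be known. Draw a pool of $C(L/\delta)^2(V+\log(L/\alpha))$ examples with hidden labels. Run the explicit version of **Algorithm 1** with the uniform distribution on the pool, the hidden labels playing the role of $\eta$.

For the analysis, let $s_k\asymp\delta_k/L$ be the value of $s$ at step $k$. For $j\le\lceil\log_2(1/s_k)\rceil$, fix a set $B_{k,j}$ of $\Pi$-measure at most $2^{-j-1}$ that attains $n_{2^{-j-1}}(\mathcal G_\eta(8\delta_k),s_k/2)$ within a factor of 2. By the Vapnik–Chervonenkis bound, with probability at least $1-\alpha$, all risk differences, the measures of these $O(L^2)$ sets and all distances $d_{S\setminus B_{k,j}}$ are within $s_L/4$ of their pool versions. Then $B_{k,j}$ has pool measure at most $2^{-j}$. Outside this set, $r$-separation on the pool with $r\ge s_k$ implies $r/2$-separation for $\Pi$. By (7), $\mathcal G_\eta(\delta_k)\subset\hat{\mathcal G}_{k-1}\subset\mathcal G_\eta(8\delta_k)$, which is (1) after a shift of the index. By (6), the first bound of Theorem 4 persists. The total probability of failure is at most $2\alpha$.

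## 4. Minimal Sets and Learning a Single Classifier

In the next theorem, algorithms must succeed with probability at least $9/10$ for every $\eta$. Let $N_{\rm one}(\delta)$ be the smallest budget needed to find a classifier $\hat g$, not necessarily in $\mathcal G$, with $\mathcal E_\eta(\hat g)\le\delta$. Let $N_{\rm set}(\delta)$ be the smallest budget needed to find one class $\hat{\mathcal G}$ with $\mathcal G_\eta(\delta)\subset\hat{\mathcal G}\subset\mathcal G_\eta(8\delta)$.

The two lower bounds on $N_{\rm one}$ in the proof are of a familiar kind; compare Dasgupta (2005) and Price and Zhou (2023). The example uses the fact that the best risk in a class can be much cheaper to estimate than the best classifier, as in Blum and Hu (2018). For the related question of what adaptive sampling gains in linear bandits, see Maiti, Xu and Jamieson (2026). We also use the Varshamov–Gilbert bound: $\{0,1\}^m$ contains at least $e^{m/8}$ points at pairwise Hamming distances greater than $m/4$.

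**Theorem 7** *For all $\mathcal G$ and $\Pi$,*
$$N_{\rm one}(8\delta)\le N_{\rm set}(\delta)\le CL^2N_{\rm one}(c\delta/L)^2 .$$
*For each $m\ge2$, there exist a class of VC-dimension $m$, a distribution $\Pi$ and a level $\delta\ge c/m$ such that*
$$N_{\rm set}(\delta)\ge\frac{cm^2}{\log^4m},\qquad N_{\rm one}(\varepsilon/m)\le C\varepsilon^{-4}m\log m\quad\text{for all }\varepsilon\in(0,1].$$

**Proof** The first inequality is obvious. Thresholding as in **Algorithm 1** gives $N_{\rm set}(\delta)\le U(\mathcal G,\delta)$. By Theorem 3, it is therefore enough to show that $\Lambda(\mathcal G,\sigma)\le CN^2$, where $N:=N_{\rm one}(\sigma/8)$. Apply Lemma 1 with $\mathcal H=\mathcal G$.

If $\eta=gI_{A_i}$ with $g\in\mathcal F_i$, then $\mathcal E_\eta(\hat g)=d_{A_i}(\hat g,g)$, so a successful output identifies $g$. Since $N$ labels carry information at most $N\log2$, (3) gives $\log|\mathcal F_i|\le10N$.

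By the triangle inequality, $\Pi(D_i(g))>r_i/2$ for all but at most one $g\in\mathcal F_i$. For such $g$, put $\mu:=\sigma/(2r_i)$ and $\eta_\pm:=\pm\mu gI_{D_i(g)}$. Then $g$ is a Bayes classifier for $\eta_+$ and $h_i$ is one for $\eta_-$. The two excess risks of any $\hat g$ add up to $\mu\Pi(D_i(g))>\sigma/4$, so no output succeeds in both cases. Under $\eta=0$, one of the two success events therefore has probability at most $1/2$. For the corresponding sign, (2) gives
$$\frac12<\log\frac53\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{\eta_\pm})\le\frac{\sigma^2}{3r_i^2}\,\mathbb E_0\sum_{j=1}^NI_{D_i(g)}(X_j).$$
Averaging over $g\in\mathcal F_i$ yields $\mathbb E_0\sum_jp_i(X_j)\ge3r_i^2/(4\sigma^2)$. By (b), $\sum_ir_i^2/\sigma^2\le3N$. Now (c) gives $\Lambda(\mathcal G,\sigma)\le480N^2$.

For the example, let $\Pi$ be uniform on an $m\times m$ grid. Let $\mathcal G$ consist of all classifiers equal to $-1$ outside some row. Let $\sigma$ be the power of 2 in $(\frac1{16m},\frac1{8m}]$. If $\Pi(B)\le1/2$, some row has at least $m/2$ points outside $B$. The Varshamov–Gilbert bound gives $\log M(\mathcal G,S\setminus B,\sigma)\ge m/16$, and hence $\Lambda(\mathcal G,\sigma)\ge m^2/4$.

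For $\eta=0$, every minimal set equals $\mathcal G$. So Theorem 6 gives, for $\delta=2^{-L}:=c_0\sigma$,
$$N(0,\delta,C_0)\ge\frac{cm^2}{L^2\log L}.$$
On the other hand, $\mathcal G_\zeta(\delta_k)$ is the $\delta$-minimal set for the regression function $(\delta/\delta_k)\zeta$, whose labels can be simulated. Treating the levels separately and taking majority votes gives $N(0,\delta,C_0)\le CL\log L\,N_{\rm set}(\delta)$. This proves the bound on $N_{\rm set}$.

To learn one classifier, let $v_i$ be the average of $\eta\vee0$ over row $i$. The best classifier for this row improves on the constant $-1$ by $v_i/m$. The average $\hat\eta(x)$ of $q:=\lceil C\varepsilon^{-2}\rceil$ labels at $x$ satisfies $\mathbb E|\hat\eta(x)-\eta(x)|\le q^{-1/2}$. In each row, average $\hat\eta\vee0$ over $\lceil C\varepsilon^{-2}\log m\rceil$ random points, using fresh labels each time. By Hoeffding's inequality, with probability at least $0.95$ all the $v_i$ are estimated within $\varepsilon/4$.

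In the row with the largest estimate, compute $\hat\eta$ afresh at all $m$ points and predict its sign. The expected loss relative to the best classifier for this row is at most $q^{-1/2}/m$. So the loss is at most $\varepsilon/(2m)$ with probability at least $0.95$. On both events, the excess risk is at most $\varepsilon/m$. ■

Thus estimation of the whole minimal set can be avoided, even by a method valid for all regression functions, but the saving is at most quadratic, up to logarithms.

Finally, we compute $\Lambda$ for smooth boundaries. Let $\Pi$ be uniform on $[0,1]^d\times[-1,1]$. Let $\mathcal G$ consist of the classifiers $g_f(z,v):=\operatorname{sign}(v-f(z))$, where $f$ belongs to the unit ball of the Hölder space $C^\beta([0,1]^d)$. Put $\rho:=d/\beta$. The $\varepsilon$-entropy of this ball in the sup-norm is at most $C\varepsilon^{-\rho}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). From now on, constants may depend on the parameters of the model.

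**Corollary 8** *Let $\kappa>1$ and*
$$\chi:=\max\Bigl\{2-\frac{2-\rho}\kappa,\ 1+\rho-\frac1\kappa\Bigr\}.$$
*Suppose that $\mathcal E_\eta(g)\ge c_1d_S(g,g_{f_*})^\kappa$ for all $g\in\mathcal G$, with some $g_{f_*}\in\mathcal G$ and $c_1>0$. Then, with probability at least $1-\alpha$,* **Algorithm 1** *produces (1) with*
$$\nu(\delta)\le CL^C\log(2/\alpha)\,\delta^{-\chi}.$$
*The function $\eta(z,v)=\operatorname{sign}(v)|v|^{\kappa-1}$ satisfies the assumption, and for it $N(\eta,c_0\delta,C_0)\ge cL^{-3}\delta^{-\chi}$ for all small $\delta$.*

**Proof** Let $\mathcal H:=\mathcal G_\eta(8\delta_k)$ and $\sigma:=c\delta_k/L$. Every $g_f\in\mathcal H$ satisfies $\|f-f_*\|_1\le r:=C\delta_k^{1/\kappa}$, so only separations $s\in[\sigma,r]$ matter. For $b\le r$, take $B=\emptyset$ and use $\log M(\mathcal H,S,s)\le Cs^{-\rho}$.

For $r<b\le1$, take $B:=\{|v-f_*(z)|\le b\}$. Split $[0,1]^d$ into cubes of side $t$, with $t^\beta\asymp b$, on each of which $\varphi:=f-f_*$ is within a small multiple of $b$ of its Taylor polynomial. Call a cube *active* if $|\varphi|>b$ somewhere in it. Above the other cubes, $g_f=g_{f_*}$ outside $B$. By the equivalence of norms on polynomials of bounded degree, $\int|\varphi|\ge cbt^d$ on each active cube. So there are at most $Cr/(bt^d)$ active cubes, of total volume at most $Cr/b$.

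Consequently, $g_f$ is determined up to $d_{S\setminus B}$-distance $s$ by the list of active cubes together with approximations of $\varphi$ on them to accuracy $\varepsilon:=csb/r$. Note that $c\sigma\le\varepsilon\le cb$. For one cube, the position and the Taylor coefficients contribute entropy $C\log(2/\sigma)$. The rescaled remainder contributes $Ct^d\varepsilon^{-\rho}$, and $t^d\varepsilon^{-\rho}\ge c$. Therefore
$$\log M(\mathcal H,S\setminus B,s)\le C\log(2/\sigma)\,(r/b)^{1+\rho}s^{-\rho}.$$
Integrating over $b$ gives
$$\Lambda(\mathcal H,\sigma)\le C\log(2/\sigma)\,r\sigma^{-2}\max\{r^{1-\rho},\sigma^{1-\rho}\}\le CL^C\delta_k^{-\chi}.$$
The upper bound now follows from Theorem 4.

For the specified $\eta$, we have $\mathcal E_\eta(g_f)=\frac1{2\kappa}\int|f|^\kappa$, and the assumption follows from Jensen's inequality. Put $r:=\delta^{1/\kappa}$. The class $\mathcal H:=\mathcal G_\eta(8\delta)$ contains every $g_f\in\mathcal G$ with $\|f\|_\infty\le r$.

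For $0<u\le r$, the band $\{0\le v\le r\}$ contains at least $r/(2u)$ disjoint horizontal slabs of height $u$. On the floor of each slab, place $m:=\lceil u^{-1/\beta}\rceil^d$ disjoint smooth bumps of height $cu$, each enclosing $\Pi$-measure $c_2u/m$. The floor together with any subset of its bumps defines a classifier in $\mathcal H$.

If $\Pi(B)\le c_2r/8$, some slab meets $B$ in measure at most $c_2u/4$. At least half of its bumps then keep at least half of their measure outside $B$. By the Varshamov–Gilbert bound,
$$\log M(\mathcal H,S\setminus B,c_2u/16)\ge m/16\ge u^{-\rho}/16 .$$
For small $\delta$, we may take both $u=r$ and $u=16\delta/c_2$. This gives
$$\Lambda(\mathcal H,\delta)\ge cr\delta^{-2}\max\{r^{1-\rho},\delta^{1-\rho}\}=c\delta^{-\chi},$$
and Theorem 6 completes the proof. ■

**Remark.** For $\rho\le1$, we have $\chi=2-(2-\rho)/\kappa$. This is the exponent found by Castro and Nowak (2008) for learning one boundary under pointwise conditions on $\eta$. Koltchinskii (2010, Corollary 13) obtains the same exponent when the capacity function is bounded, which is not the case here. Indeed, in the last example a single bump of height $u$ has excess risk of order $u^{\kappa+\rho}$, so $\pi(\delta)\ge c\delta^{1/(\kappa+\rho)}$. The rectangle $n_0\pi(\delta)$ therefore exceeds the area under the curve by a factor of at least $\delta^{-\rho/(\kappa(\kappa+\rho))}$, up to logarithms. For $\rho>1$, the finest scale dominates and the exponent changes to $1+\rho-1/\kappa$.

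## References

[1] Balcan, M.-F., Beygelzimer, A. and Langford, J. (2009) Agnostic active learning. *J. of Computer and System Sciences*, 75, 1, 78–89.

[2] Blum, A. and Hu, L. (2018) Active tolerant testing. In: *Proc. COLT 2018*.

[3] Castro, R.M. and Nowak, R.D. (2008) Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 5, 2339–2353.

[4] Chen, L., Gupta, A., Li, J., Qiao, M. and Wang, R. (2017) Nearly optimal sampling algorithms for combinatorial pure exploration. In: *Proc. COLT 2017*. arXiv:1706.01081.

[5] Dasgupta, S. (2005) Coarse sample complexity bounds for active learning. In: *NIPS 2005*.

[6] Hanneke, S. (2011) Rates of convergence in active learning. *Annals of Statistics*, 39, 1, 333–361.

[7] Hanneke, S. (2025) Agnostic active learning is always better than passive learning. In: *NeurIPS 2025*.

[8] Hanneke, S. and Yang, L. (2015) Minimax analysis of active learning. *J. of Machine Learning Research*, 16, 3487–3602.

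[9] Katz-Samuels, J., Zhang, J., Jain, L. and Jamieson, K. (2021) Improved algorithms for agnostic pool-based active classification. In: *Proc. ICML 2021*. arXiv:2105.06499.

[10] Koltchinskii, V. (2010) Rademacher complexities and bounding the excess risk in active learning. *J. of Machine Learning Research*, 11, 2457–2485.

[11] Li, Z., Ma, T., Hua, C. and Zhu, R. (2025) Identifying all $\varepsilon$-best arms in (misspecified) linear bandits. arXiv:2510.00073.

[12] Maiti, A., Xu, Y. and Jamieson, K. (2026) On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

[13] Mason, B., Jain, L., Tripathy, A. and Nowak, R. (2020) Finding all $\epsilon$-good arms in stochastic bandits. arXiv:2006.08850.

[14] Nguyen, S., Hoffman, K. and McCormick, T. (2025) Unique Rashomon sets for robust active learning. arXiv:2503.06770.

[15] Price, E. and Zhou, Y. (2023) A competitive algorithm for agnostic active learning. In: *NeurIPS 2023*. arXiv:2310.18786.

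[16] Raginsky, M. and Rakhlin, A. (2011) Lower bounds for passive and active learning. In: *NIPS 2011*.

[17] van der Vaart, A. and Wellner, J. (1996) *Weak Convergence and Empirical Processes*. Springer.

[18] Zhang, C. and Chaudhuri, K. (2014) Beyond disagreement-based agnostic active learning. In: *NIPS 2014*. arXiv:1407.2657.
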